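\documentclass[a4paper,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\supp}{supp}
\newcommand{\es}{\varepsilon_s}
\newcommand{\Coo}{\mathrm{C}_{\mathrm{oo}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Reliability of the Modified Minimum-Distance Decoder in the Discrete-Time Poisson Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Martinez achieved the rate $\frac12\log(1+\es)$ in the discrete-time Poisson channel with a modified minimum-distance decoder. A lower bound to the error probability of this decoder is proved for every code whose codewords each have average energy at most $\es$. Without additive noise, a positive error exponent is possible if and only if the rate is below the capacity of on-off keying, which is at most one bit. At rates above that capacity and below $\frac12\log(1+\es)$, the least error probability at length $n$ is $\exp(-\Theta(\sqrt n\log n))$. With additive Poisson or geometric noise, the corresponding decoder has zero exponent at every positive rate. In contrast, without additive noise, maximum-likelihood decoding attains the random-coding and expurgated exponents of the real Gaussian channel with signal-to-noise ratio $\es$.
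\end{abstract}

\section{Introduction}

Consider the memoryless channel $Y=S(X)+Z$ with input $X\ge0$, where $S(x)$ has the Poisson law
\begin{equation}
W(y|x)=e^{-x}\frac{x^y}{y!},\qquad y=0,1,\dots
\end{equation}
The case $Z=0$ is the discrete-time Poisson (DTP) channel, our main subject. We also allow an independent noise $Z$, either Poisson or geometric on $\{0,1,\dots\}$. We write $\lambda$ and $\sigma^2$ for the mean and variance of $Z$, and set $c=\sigma^2-\lambda$. Thus $c=\lambda^2$ for geometric noise and $c=0$ otherwise.

A code of length $n$ and rate $R$ has at least $e^{nR}$ equiprobable codewords, each satisfying $\sum_ix_i\le n\es$, where $\es>0$. Logarithms are natural. The binary entropy and divergence are denoted by $h(\cdot)$ and $D(\cdot\|\cdot)$, and $g(t)=(1+t)\log(1+t)-t\log t$. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

Following Lapidoth's study of nearest-neighbor decoding \cite{lapidoth}, Martinez \cite{martinez} proved that the rate $\frac12\log(1+\es)$ is achievable in the DTP channel. He used the gamma input
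\begin{equation}\label{eq:gamma}
P_X(x)=\frac{1}{\sqrt{2\pi\es x}}\,e^{-\frac{x}{2\es}}
\end{equation}
and computed the generalized mutual information \cite{ganti} of the distance $y^2/x+ax$, which comes from a Gaussian approximation of the output. Little can be added to this rate at high energy, where its gap to capacity vanishes \cite{moser,cheraghchi}. We ask instead how small the error probability can be made.

For finite alphabets, all rates below the generalized mutual information have a positive error exponent; see \cite{scarlett}. Upper bounds to the mismatched exponent that hold for all codes were given by Asadi Kangarshahi and Guill\'en i F\`abregas \cite{kangarshahi}, by Somekh-Baruch \cite{somekh} and, at zero rate, by Bondaschi, Guill\'en i F\`abregas and Dalai \cite{bondaschi}. These bounds also concern finite alphabets. For optimum decoding, Nakibo\u{g}lu \cite{nakiboglu} proved sphere-packing bounds under cost constraints, and Fan et al.\ \cite{fan} studied Sibson's information, equivalently Gallager's function, in the peak-limited DTP channel.

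In this paper, we prove that no code gives Martinez's decoder a positive exponent above the capacity of on-off keying, however large $\es$ is. We determine its best exponent on an interval of rates below that capacity, and the order of the subexponential decay at rates above it and below $\frac12\log(1+\es)$. We then treat the two noisy models proposed at the end of \cite{martinez}. Finally, we show that the loss is due to the decoder alone: with maximum-likelihood decoding and $Z=0$, the input in Eq.~\eqref{eq:gamma} attains the Gaussian error exponents. We are not aware of earlier converse bounds specific to this decoder.

\section{Main Result}

The minimum-distance decoder selects the codeword minimizing $\sum_id(x_i,y_i)$, where
\begin{equation}\label{eq:distance}
d(x,y)=\frac{(y+c)^2}{x+\sigma^2}+ax
\end{equation}
and $a>0$ is arbitrary. For $Z=0$, the choices $a=1+1/\es$ and $a=1$ give the two decoders of \cite{martinez}. In this case we use the limiting values $d(0,0)=0$ and $d(0,y)=\infty$ for $y>0$. Ties count as errors. Breaking them uniformly at random would at best halve the error probability.

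Our converses hold in a wider class. A \emph{quadratic decoder} selects the message $m$ minimizing
\begin{equation}\label{eq:quadratic}
d_m(y)=b_m+\sum_{i=1}^nw_{mi}(y_i+c)^2,
\end{equation}
where the real numbers $b_m$ and $w_{mi}$ may be tailored to the code. When $Z=0$ we also allow $w_{mi}=+\infty$, with $\infty\cdot0=0$. The class contains Eq.~\eqref{eq:distance} with any real function of $x$ added to it, such as the weighting functions of \cite{ganti}.

On-off keying sends $A>0$ with probability $p\in(0,1]$, and $0$ otherwise. With $J(p,v)=h(pv)-ph(v)$, its capacity in the DTP channel is
\begin{equation}
\Coo=\sup_{pA\le\es}J(p,1-e^{-A})\le\log2.
\end{equation}
Its random-coding and sphere-packing exponents are
\begin{equation}
\Er(R)=\sup_{0\le\rho\le1}\{F(\rho)-\rho R\},\qquad \Esp(R)=\sup_{\rho\ge0}\{F(\rho)-\rho R\},
\end{equation}
where
\begin{equation}\label{eq:F}
F(\rho)=\sup_{pA\le\es}\ \min_{0\le v\le1}\bigl\{pD(v\|1-e^{-A})+\rho J(p,v)\bigr\}.
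\end{equation}
Let $P_e^*(n,R)$ be the infimum, over all codes of length $n$ and rate $R$, of the average error probability of the minimum-distance decoder. Let $\underline K(R)$ and $\overline K(R)$ be the lower and upper limits of $-\log P_e^*(n,R)/(\sqrt n\log n)$.

We can now state the main result.
\begin{theorem}\label{thm:main}
Let $Z=0$ and $R>0$.
\begin{enumerate}
\item[(a)] The lower and upper limits of $-\frac1n\log P_e^*(n,R)$ lie between $\Er(R)$ and $\Esp(R)$. These two bounds are positive for $R<\Coo$ and zero for $R\ge\Coo$. They coincide for $R\ge F(1)$, and $F(1)<\Coo$.
\item[(b)] If $R>\Coo$, then $\overline K(R)<\infty$. Specifically, $\overline K(R)\le\sqrt{18\Delta(1+\es)}$ for every $\Delta>0$ with $g(\es/\Delta)<R-\Coo$.
\item[(c)] If $R<\frac12\log(1+\es)$, then $\underline K(R)>0$.
\item[(d)] There are absolute constants $\kappa,R_0>0$ such that, for $3\le R\le\frac12\log\es-R_0$,
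\begin{equation}
\kappa\,\es e^{-R/2}\le\underline K(R)\le\overline K(R)\le20\,\es e^{-R/2}.
\end{equation}
\end{enumerate}
All the upper bounds remain valid if $P_e^*$ is also minimized over quadratic decoders.
\end{theorem}

In particular,
\begin{equation}
P_e^*(n,R)=e^{-\Theta(\sqrt n\log n)}\qquad\text{for }\ \Coo<R<\tfrac12\log(1+\es),
\end{equation}
and this range is non-empty whenever $\es>3$. By part (d), the converse also has the right dependence on energy and rate in the range stated there.

The cause is that one count of order $\sqrt n$ changes a sum of squares by order $n$, and has probability $e^{-O(\sqrt n\log n)}$. Deviations caused by a single large term are classical \cite{nagaev}. The task is to show that such a count changes the \emph{decision} for every code, unless the message can essentially be read from the support $\supp y=\{i:y_i>0\}$. The first of three lemmas does this.

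\begin{lemma}\label{lem:reduction}
Let $Z=0$ and $\Delta>0$, and put
\begin{equation}
k=\Bigl\lceil\sqrt{8n\Delta(1+\es)}\Bigr\rceil,\qquad \eta=\tfrac14\bigl(n(k+8)\bigr)^{-k}.
\end{equation}
Suppose that a code with $M$ codewords has error probability $P_e$ under a quadratic decoder. Then some code with at least $\frac12Me^{-ng(\es/\Delta)}$ codewords has maximal error probability at most $2eP_e/\eta$ under a decoder that sees only $\supp y$.
\end{lemma}

\begin{proof}
We alter the code in three steps, keeping the functions $d_m$ fixed.

First, retain the messages with error probability at most $2P_e$. There are at least $M/2$ of them.

Second, replace every entry smaller than $1/n$ by zero. This conditions the output on having no counts in those positions, an event of probability at least $e^{-1}$. Each error probability is now at most $2eP_e$.

Third, classify the codewords by the integer vector $(\lfloor x_i/\Delta\rfloor)_{i\le n}$, whose sum is at most $n\es/\Delta$. Each such vector has probability at least $e^{-ng(\es/\Delta)}$ under the product of geometric laws of mean $\es/\Delta$. Hence there are at most $e^{ng(\es/\Delta)}$ classes. Retain the largest. Any two of its codewords differ by at most $\Delta$ in every position.

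Call a retained message \emph{reliable on} $T\subseteq\{1,\dots,n\}$ if, when it is sent, the event $\supp Y=T$ has positive probability and the error probability conditioned on this event is less than $\eta$. We claim that at most one message is reliable on each $T$. The lemma follows from the claim. Indeed, let the new decoder output the message reliable on $\supp y$, if there is one. By Markov's inequality, the transmitted message fails to be reliable on $\supp Y$ with probability at most $2eP_e/\eta$.

Suppose that $m\ne m'$, with codewords $x$ and $x'$, are both reliable on $T$. Then $x_i,x_i'\ge1/n$ for $i\in T$. Each message is decoded correctly at some output with support $T$, so $T$ is non-empty and the weights of both messages are finite on $T$. For outputs with support $T$ we may therefore write
\begin{equation}
\Lambda(y)=d_{m'}(y)-d_m(y)=\gamma_0+\sum_{i\in T}\gamma_iy_i^2.
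\end{equation}
Let $j\in T$ maximize $|\gamma_j|$. Exchanging $m$ and $m'$ if necessary, assume $\gamma_j\le0$.

Let $Y$ and $Y'$ have the output laws of $x$ and $x'$, conditioned on the support $T$. Their entries in $T$ are independent zero-truncated Poisson variables. This family has a monotone likelihood ratio, so we can couple $Y_i$ and $Y_i'$ to be ordered as $x_i$ and $x_i'$ are. Its mean at parameter $t$ is $\psi(t)=t+t/(e^t-1)$, which satisfies $\psi(t)\le1+t$ and $\psi'(t)\le1$. Its second moment $(1+t)\psi(t)$ thus has derivative at most $2(1+t)$, and
\begin{equation}\label{eq:coupling}
\E\Bigl[\sum_{i\in T}|Y_i^2-Y_i'^2|\Bigr]\le\sum_{i\in T}|x_i-x_i'|(2+x_i+x_i')\le2n\Delta(1+\es)\le\frac{k^2}4.
\end{equation}
By Markov's inequality and the reliability of $m'$, each of the events
\begin{equation}\label{eq:events}
\sum_{i\in T}|Y_i^2-Y_i'^2|\le k^2,\qquad Y_j\le4(1+x_j),\qquad\Lambda(Y')<0
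\end{equation}
has probability at least $3/4$. All three hold together with probability at least $1/4$. When they do, with $e_j$ the $j$th unit vector,
\begin{equation}\label{eq:flip}
\Lambda(Y+ke_j)\le\Lambda(Y)-|\gamma_j|k^2\le\Lambda(Y')<0.
\end{equation}
So $Y$ falls with probability at least $1/4$ in the set of $y$ with support $T$, $y_j\le4(1+x_j)$ and $\Lambda(y+ke_j)<0$. On this set,
\begin{equation}\label{eq:ratio}
\frac{\Pr[Y=y+ke_j]}{\Pr[Y=y]}=\frac{x_j^k}{(y_j+1)\cdots(y_j+k)}\ge\Bigl(4+\frac{k+4}{x_j}\Bigr)^{-k}\ge\bigl(n(k+8)\bigr)^{-k}.
\end{equation}
The shift is injective, so $\Pr[\Lambda(Y)<0]\ge\eta$. This contradicts the reliability of $m$.
\end{proof}

Next we show that a receiver which sees only the support obeys the sphere-packing bound of on-off keying, even though the transmitter may use many levels. The second half of the proof is Haroutunian's change of channel \cite{haroutunian}.

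\begin{lemma}\label{lem:sp}
Let $Z=0$ and $0<R'<R''$. Uniformly over codes of rate $R''$ and decoders that see only $\supp y$, the maximal error probability $P_{\max}$ satisfies
\begin{equation}
-\log P_{\max}\le(1+o(1))\bigl(n\Esp(R')+\log2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix a codeword $x$. For $v\in[0,1]^n$, with $v_i=0$ wherever $x_i=0$ and with average $\bar v$, define the convex functions
\begin{equation}
\Phi(v)=\frac1n\sum_iD(v_i\|1-e^{-x_i}),\qquad I(v)=\frac1n\sum_iD(v_i\|\bar v)=\min_q\frac1n\sum_iD(v_i\|q).
\end{equation}
We first show that some $v$ has
\begin{equation}\label{eq:aux}
I(v)\le R',\qquad\Phi(v)\le\Esp(R').
\end{equation}
Since $I(0)=0<R'$, Lagrange duality applies, and it suffices to prove $\min_v\{\Phi(v)+\rho I(v)\}\le F(\rho)$ for $\rho>0$. This minimum equals $\min_q\frac1n\sum_if_q(x_i)$, where, with $\beta=1/(1+\rho)$,
\begin{align}
f_q(t)&=\min_{0\le u\le1}\bigl\{D(u\|1-e^{-t})+\rho D(u\|q)\bigr\}\notag\\
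&=-(1+\rho)\log\bigl((1-e^{-t})^\beta q^{1-\beta}+e^{-\beta t}(1-q)^{1-\beta}\bigr).
\end{align}
It is thus at most $\max_P\min_q\E_P[f_q(X)]$, with $P$ ranging over laws on $[0,n\es]$ of mean at most $\es$.

The function $f_q(t)$ is convex in $q$ and least at $q=1-e^{-t}$. We may therefore restrict $q$ to $[0,1-e^{-n\es}]$, where $f_q(t)$ is jointly continuous. The minimax theorem gives a saddle point $(P^*,q^*)$. If $P^*$ is concentrated at $0$, the value is zero. Otherwise $q^*>0$, because the slope of $f_q(t)$ at $q=0$ is $-\infty$ for $t>0$ and finite for $t=0$. Moreover, $P^*$ is supported on the maximizers of $f_{q^*}(t)-\mu t$, for some multiplier $\mu\ge0$. With $z=e^t-1$ and $\omega=(q^*/(1-q^*))^{1-\beta}$, the derivative of this function has the sign of
\begin{equation}
(1-\mu)z^{1-\beta}-\mu\omega z-\omega.
\end{equation}
This expression is always negative if $\mu\ge1$. If $\mu<1$, it is strictly concave in $z$ and negative at $z=0$. In either case there is at most one maximizer in $(0,n\es]$. Hence $P^*$ is an on-off law with $pA\le\es$. For such a law, $\min_q\E_{P^*}[f_q(X)]$ is the inner minimum in Eq.~\eqref{eq:F}. This proves Eq.~\eqref{eq:aux}.

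Now consider the law $\bar Q(T)=\bigl((n+1)\binom n{|T|}\bigr)^{-1}$ on supports. Some message has a decoding set $\mathcal D$ with $\bar Q(\mathcal D)\le e^{-nR''}$. Choose $v$ as in Eq.~\eqref{eq:aux} for its codeword. Let $V$ and $Q$ be the product Bernoulli laws with parameters $v_i$ and $\bar v$ respectively, so that $Q\le(n+1)\bar Q$. Under $V$, the variable $\log(V/Q)$ is a sum of independent terms with total mean at most $nR'$. Its variance is at most $4n\max_{0\le u\le1}u\log^2u<3n$. With $2\delta=R''-R'$, Chebyshev's inequality gives
\begin{equation}
V(\mathcal D)\le\frac3{n\delta^2}+e^{n(R'+\delta)}Q(\mathcal D)\le\frac3{n\delta^2}+(n+1)e^{-n\delta}=o(1).
\end{equation}
The divergence of $V$ from the true law of the support is $n\Phi(v)$. By data processing, $n\Phi(v)\ge(1-V(\mathcal D))\log(1/P_{\max})-\log2$, as required.
\end{proof}

For achievability we need a tail estimate, obtained by a standard truncation. Let $\ell(y)=\frac12\log(e+y)$ if $Z$ is zero or Poisson, and let $\ell(y)=\frac12\log(1+1/\lambda)$ if $Z$ is geometric.

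\begin{lemma}\label{lem:tail}
Let $\mathcal X$ be a finite set of inputs, let $C_0,C_1,\delta>0$, and suppose $0\le\zeta(x,y)\le C_0+C_1y^2$ for $x\in\mathcal X$. Put $k=\sqrt{n\delta/C_1}$. Uniformly over transmitted words in $\mathcal X^n$,
\begin{equation}
\Pr\Bigl[\sum_i\bigl(\zeta(x_i,Y_i)-\E[\zeta(x_i,Y_i)]\bigr)\ge n\delta\Bigr]\le e^{-k\ell(k)+O(\log^2n)}.
\end{equation}
\end{lemma}

\begin{proof}
For every input, $\E[(1+Y^4)e^{Y\ell(Y)}]$ is finite. The probability that some $Y_i$ exceeds $k$ is therefore $O(ne^{-k\ell(k)})$. Let $\zeta_i=\zeta(x_i,Y_i)\mathbf 1\{Y_i\le k\}$ and $t=\ell(k)/(C_1k)$. Since $y/\ell(y)$ is increasing, $t\zeta_i\le tC_0+Y_i\ell(Y_i)$. The inequality $e^u\le1+u+u^2e^u$ for $u\ge0$ then gives $\E[e^{t\zeta_i}]\le\exp(t\E[\zeta(x_i,Y_i)]+O(t^2))$. The Chernoff bound for the truncated sum is $\exp(-tn\delta+O(nt^2))$, where $tn\delta=k\ell(k)$ and $nt^2=O(\log^2n)$.
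\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The on-off exponents.} Taking $v=0$ and $v=1-e^{-A}$ in Eq.~\eqref{eq:F} gives $0\le F(\rho)\le\min\{\es,\rho\Coo\}$. So $\Esp$ is finite and convex, hence continuous for $R>0$, and both exponents vanish for $R\ge\Coo$. The ratio $F(\rho)/\rho$ is non-increasing and tends to $\Coo$ as $\rho\to0$. It follows that $\Er(R)>0$ for $R<\Coo$, and that values $\rho>1$ do not contribute to $\Esp(R)$ when $R\ge F(1)$.

To see that $F(1)<\Coo$, note that $J(p,1-e^{-A})$ tends to zero as $p\to0$, $p\to1$ or $A\to0$, and that $A\to\infty$ forces $p\to0$. The supremum defining $F(1)$ is therefore attained with $0<p<1$. There $\partial J/\partial v>0$, so lowering $v$ slightly from $1-e^{-A}$ brings the objective strictly below $J(p,1-e^{-A})$.

\emph{The converses.} If $0<R'<R-g(\es/\Delta)$, Lemmas~\ref{lem:reduction} and~\ref{lem:sp} show that every code of rate $R$ and every quadratic decoder satisfy
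\begin{equation}
-\log P_e\le(1+o(1))\Bigl(n\Esp(R')+\sqrt{18\Delta(1+\es)}\,\sqrt n\log n\Bigr).
\end{equation}
For (a), divide by $n$, let $n\to\infty$, and then let $\Delta\to\infty$ and $R'\to R$. For (b), take $R'=\Coo$. For (d), apply (b) with $\Delta=\es e^{3-R}$. Since $g(t)\le1+\log(1+t)$ and $R\ge3$, we have $g(\es/\Delta)\le R-2+\log2<R-\Coo$. Also $18e^3(1+1/\es)<400$, because $\es\ge e^6$.

\emph{Achievability in (a).} Draw $\lceil e^{nR}\rceil$ codewords independently and uniformly among the words with $N=\lfloor np\rfloor$ entries equal to $A$ and all others zero. The distance is the same for all codewords whose support contains $\supp y$, and is infinite for the rest. The output has exactly $vN$ non-zero entries with probability at most $e^{-ND(v\|1-e^{-A})}$. Another codeword covers them with probability $\binom N{vN}/\binom n{vN}\le(n+1)e^{-nJ(N/n,v)}$. Apply the union bound and $\min\{1,u\}\le u^\rho$ for $0\le\rho\le1$, and sum over the $N+1$ values of $v$. Optimizing over $p$, $A$ and $\rho$ gives $\Er(R)$.

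\emph{Achievability in (c).} For later use we treat all three noise models. Put
\begin{equation}\label{eq:Rsigma}
\alpha=1+\frac1{\es+\sigma^2},\qquad\tau=\sqrt{\es+\frac{2\sigma^2}\pi}-\sqrt{\frac{2\sigma^2}\pi},\qquad R_\sigma=\frac12\log(\alpha\tau^2).
\end{equation}
For $Z=0$ we have $R_\sigma=\frac12\log(1+\es)$. Let $R<R_\sigma$, and write $\xi=\sqrt{x+\sigma^2}$. On a constant-composition code with positive entries, Eq.~\eqref{eq:distance} makes the same decisions as
\begin{equation}
\zeta(x,y)=\frac{(y+c-\alpha\xi^2)^2}{\xi^2}.
\end{equation}
Given $x$, the variable $Y+c$ has mean and variance $\xi^2$. Hence $\E[\zeta(x,Y)]=1+(\alpha-1)^2\xi^2$, whose average along a codeword is at most $\alpha$. The integral used in \cite{martinez} reads, in the variable $\xi$,
\begin{equation}
\int_0^\infty e^{-\frac{(y+c-\alpha\xi^2)^2}{2\alpha\xi^2}}\,d\xi=\sqrt{\frac\pi{2\alpha}}.
\end{equation}
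The integrand is unimodal and at most one. Its sum over the grid $\xi\in\{\sigma+\theta,\sigma+2\theta,\dots\}$ is thus at most $N_\theta=1+\theta^{-1}\sqrt{\pi/(2\alpha)}$, for every $y$.

Choose $0<\tau'<\tau$ with $R<\frac12\log(\alpha\tau'^2)$, and let $G$ be standard Gaussian. The variable $\xi=\sigma+\tau'|G|$ has differential entropy $\frac12\log(\pi e\tau'^2/2)$, and its input energy is $\tau'^2+2\sigma\tau'\sqrt{2/\pi}<\es$. Rounding $\xi$ up to the grid gives entropy at least $\frac12\log(\pi e\tau'^2/2)-\log\theta$, by Jensen's inequality. Taking $\theta$ small and then truncating, we obtain a finitely supported input law $P$, of mean less than $\es$, and a $\delta>0$ with
\begin{equation}
H(P)>R+\log N_\theta+\tfrac12+\delta.
\end{equation}

Draw $\lceil e^{nR}\rceil$ codewords independently and uniformly from a type class on the support of $P$, with type tending to $P$. The class has $e^{nH(P)+o(n)}$ elements. For any $y$, at most $N_\theta^ne^{n(1+\delta)/2}$ grid words satisfy $\sum_i\zeta(x_i,y_i)\le n(\alpha+\delta)$. Some wrong codeword meets this condition with probability at most $e^{-n\delta/2+o(n)}$. The transmitted codeword violates it with a probability bounded by Lemma~\ref{lem:tail}. Therefore
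\begin{equation}\label{eq:ach}
P_e^*(n,R)\le e^{-\Omega(\sqrt n\,\ell(n))}\qquad\text{for }R<R_\sigma.
\end{equation}

\emph{Achievability in (d).} We use a multilevel code \cite{imai} with growing gaps between levels. Let $\delta_j=2^{-j/3}/2$ and $h_0=\sum_{j\ge1}h(\delta_j)<\infty$. Set
\begin{equation}
L=\Bigl\lceil\frac{R+h_0+1}{\log2}\Bigr\rceil,\qquad\theta=\frac{\es}{8\cdot2^L}\ge\kappa_0\es e^{-R},\qquad\kappa_0=\frac{e^{-h_0-1}}{16}.
\end{equation}
With $R_0=\log(192/\kappa_0)$, the hypothesis gives $\theta\ge192\sqrt{\es}$. Define $A_0=0$ and $A_j=2A_{j-1}+2^{2j/3}$, so that $A_j=2^j\sum_{l=1}^j2^{-l/3}\le4\cdot2^j$. By Gilbert's bound, there is a code $\mathcal C_j\subseteq\{0,1\}^n$ with Hamming distance at least $n\delta_j$ and size at least $2^ne^{-nh(\delta_j)}$. Form the words
\begin{equation}
x_i=\frac{\es}2+\theta\sum_{j=1}^L(A_j-A_{j-1})u_i^{(j)},\qquad u^{(j)}\in\mathcal C_j.
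\end{equation}
Their entries lie in $[\es/2,\es]$.

Let $z=x'-x$ be the difference of two such words, and let $j$ be the highest level at which they differ. Then $\|z\|_\infty\le\theta A_j$. In at least $n\delta_j$ positions, $|z_i|\ge\theta(A_j-2A_{j-1})=\theta2^{2j/3}$. Hence
\begin{equation}
\|z\|_2^2\ge\tfrac12n\theta^22^j\ge\tfrac18n\theta\|z\|_\infty.
\end{equation}
In particular the words are distinct, and there are at least $e^{n(R+1)}$ of them. For large $n$ they contain a constant-composition subcode of rate $R$. On this subcode the value of $a$ is irrelevant, and with $a=1$ we have
\begin{align}
\sum_i\bigl(d(x_i',y_i)-d(x_i,y_i)\bigr)&=\sum_i\frac{z_i^2}{x_i'}-\sum_i\frac{z_i(y_i^2-x_i^2)}{x_ix_i'}\notag\\
&\ge\|z\|_\infty\Bigl(\frac{n\theta}{8\es}-\frac4{\es^2}\sum_i|y_i^2-x_i^2|\Bigr).
\end{align}
So $x$ is decoded correctly if $\sum_i|Y_i^2-x_i^2|<n\theta\es/32$. Moreover, $\E[|Y_i^2-x_i^2|]\le2x_i^{3/2}+x_i\le3\es^{3/2}\le\theta\es/64$. Lemma~\ref{lem:tail}, with $C_1=1$ and $\delta=\theta\es/64$, gives $\underline K(R)\ge\sqrt{\theta\es}/32$. We may take $\kappa=\sqrt{\kappa_0}/32$.
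\end{proof}

The exponential range in Theorem~\ref{thm:main} exists because a zero input never produces a count. Additive noise of any positive mean removes it.

\begin{theorem}\label{thm:noise}
Let $Z$ have mean $\lambda>0$. Put $s_n=\sqrt n\log n$ for Poisson noise and $s_n=\sqrt n$ for geometric noise. For each $R>0$, the error probability is at least $e^{-O(s_n)}$, uniformly over codes of rate $R$ and quadratic decoders. If $0<R<R_\sigma$, with $R_\sigma$ as in Eq.~\eqref{eq:Rsigma}, then $P_e^*(n,R)=e^{-\Theta(s_n)}$.
\end{theorem}

The last range may be empty at low energy, while $R_\sigma-\frac12\log(1+\es)\to0$ as $\es\to\infty$ for fixed noise.

\begin{proof}
Achievability is Eq.~\eqref{eq:ach}. For the converse, assume $P_e\le1/8$ and choose $\Delta$ with $g(\es/\Delta)<R$. For large $n$, the first and third steps of Lemma~\ref{lem:reduction} leave at least two messages $m,m'$. Both have error probability at most $2P_e$, and $|x_i-x_i'|\le\Delta$ for all $i$. Write $\Lambda(y)=d_{m'}(y)-d_m(y)=\gamma_0+\sum_{i=1}^n\gamma_i(y_i+c)^2$. As before, we may assume that a coefficient $\gamma_j$, $j\ge1$, of largest modulus is non-positive.

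Couple the unconditioned outputs $Y,Y'$ by using the same noise and ordered signal counts. Since $\E[(Y_i+c)^2]=(x_i+\sigma^2)^2+x_i+\sigma^2$,
\begin{equation}
\E\Bigl[\sum_i\bigl|(Y_i+c)^2-(Y_i'+c)^2\bigr|\Bigr]\le2n\Delta(1+\es+\sigma^2).
\end{equation}
Let $k=\lceil\sqrt{8n\Delta(1+\es+\sigma^2)}\rceil$. With probability at least $1/4$, the sum in brackets is at most $k^2$, $Y_j\le4(x_j+\lambda)$, and $\Lambda(Y')<0$. Then Eq.~\eqref{eq:flip} holds, because $c\ge0$.

For Poisson noise, the probability ratio on the left of Eq.~\eqref{eq:ratio} is now at least $(4+k/\lambda)^{-k}$. For geometric noise it is at least $(1+1/\lambda)^{-k}$, as one sees by assigning the $k$ extra counts to $Z$. In each case $2P_e$ is at least one quarter of this bound.
\end{proof}

We return to $Z=0$ and show that the gamma input is not responsible for the slow decay. For a memoryless channel $W$ with input density $P$, Gallager's functions are
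\begin{align}
E_0(\rho)&=-\log\sum_y\Bigl(\int P(x)W(y|x)^{\frac1{1+\rho}}\,dx\Bigr)^{1+\rho},\\
E_{\mathrm x}(\rho)&=-\rho\log\iint P(x)P(x')\Bigl(\sum_y\sqrt{W(y|x)W(y|x')}\Bigr)^{\frac1\rho}dx\,dx',
\end{align}
with integrals in place of sums for a continuous output. Suppose that the cost $\varphi(X)$ has mean $\es$ and a finite third moment, and replace $P(x)$ in these formulas by $P(x)e^{r(\varphi(x)-\es)}$, for any $r\ge0$. Then the exponents $E_0(\rho)-\rho R$, $0\le\rho\le1$, and $E_{\mathrm x}(\rho)-\rho R$, $\rho\ge1$, are achievable under the cost constraint with maximum-likelihood decoding \cite[Sec.~7.3]{gallager}. For the Gaussian channel with unit noise variance, a Gaussian input and $\varphi(x)=x^2$, optimizing over $\rho$ and $r$ gives its random-coding and expurgated exponents \cite[Sec.~7.4]{gallager}.

\begin{theorem}\label{thm:ml}
For $Z=0$, the input in Eq.~\eqref{eq:gamma} and $r=0$,
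\begin{equation}\label{eq:E0}
E_0(\rho)\ge\frac\rho2\log\Bigl(1+\frac{\es}{1+\rho}\Bigr),\qquad0\le\rho\le1.
\end{equation}
Moreover, at every rate, maximum-likelihood decoding in the DTP channel achieves the random-coding and expurgated exponents of the real Gaussian channel with signal-to-noise ratio $\es$.
\end{theorem}

\begin{proof}
Let $\beta=1/(1+\rho)$ and $t=(1+2\beta\es)^{-1/2}$. The inner integral in $E_0$ is a gamma integral, and it gives
\begin{equation}\label{eq:series}
e^{-E_0(\rho)}=t^{1+\rho}\sum_{y\ge0}\frac{(1-t^2)^y}{y!}\,\Pi_y,\qquad\Pi_y=\beta^{-y}\Bigl(\frac{\Gamma(\beta y+\frac12)}{\sqrt\pi}\Bigr)^{1/\beta}.
\end{equation}
Binet's formula and the duplication formula yield, for $z>0$,
\begin{equation}
\frac{\Gamma(z+\frac12)}{\sqrt\pi}=\sqrt2\Bigl(\frac ze\Bigr)^ze^{-B(z)},\qquad B(z)=\int_0^\infty\Bigl(\frac1u-\frac1{2\sinh(u/2)}\Bigr)e^{-zu}\,\frac{du}u.
\end{equation}
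The function $B$ is positive and decreasing, so $B(\beta y)/\beta\ge B(y)$. Thus $\Pi_y\le2^{\rho/2}\Gamma(y+\frac12)/\sqrt\pi$ for $y\ge1$, while $\Pi_0=1$. The numbers $t(1-t^2)^y\Gamma(y+\frac12)/(\sqrt\pi\,y!)$ form a negative binomial law with mass $t$ at zero. Consequently,
\begin{equation}
e^{-E_0(\rho)}\le t^\rho\bigl(t+(1-t)2^{\rho/2}\bigr)\le\bigl(t^2(2-t)\bigr)^{\rho/2}\le\Bigl(\frac{2t^2}{1+t^2}\Bigr)^{\rho/2}=(1+\beta\es)^{-\rho/2}.
\end{equation}
The second inequality uses the concavity of $u^{\rho/2}$, and the third uses $(2-t)(1+t^2)=2-t(1-t)^2$. This proves Eq.~\eqref{eq:E0}, whose right-hand side is the Gaussian function $E_0$ at $r=0$.

In both channels, the cost is distributed as the square of a centered Gaussian variable of variance $\es$. For $r<1/(2\es)$, the tilted input is therefore $\chi$ times the untilted input of energy $\es'$, with the same $\chi=e^{-r\es}(1-2r\es)^{-1/2}$ and $\es'=\es/(1-2r\es)$ in both channels. Larger $r$ makes the Gaussian integrals diverge. The Bhattacharyya coefficients are $e^{-(\sqrt x-\sqrt{x'})^2/2}$ and $e^{-(x-x')^2/8}$ respectively, and raising either to the power $1/\rho$ amounts to dividing the energy by $\rho$. Writing $E_0(\rho;\varepsilon)$ for the untilted function at energy $\varepsilon$, the two tilted functions are, in either channel,
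\begin{equation}
E_0(\rho;\es')-(1+\rho)\log\chi\qquad\text{and}\qquad\rho E_0(1;\es'/\rho)-2\rho\log\chi.
\end{equation}
Since Eq.~\eqref{eq:E0} holds at every energy, the Poisson values are at least the Gaussian ones.
\end{proof}

Letting $\rho\to0$ in Eq.~\eqref{eq:E0} recovers the rate $\frac12\log(1+\es)$ of \cite{martinez}, now with exponentially small error at every lower rate. Above its critical rate, the random-coding exponent of the Gaussian channel is its reliability function \cite{shannon}, so in that range the DTP channel is at least as reliable as the Gaussian channel.

Some questions about the minimum-distance decoder remain. We have not determined the exact coefficient of $\sqrt n\log n$, and the constants in Theorem~\ref{thm:main}(d) have not been optimized. We also do not know the largest rate that the decoder achieves with the best codes, or whether the order $\sqrt n\log n$ persists up to that rate.

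\begin{thebibliography}{99}

\bibitem{lapidoth} A.~Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, 1996.

\bibitem{martinez} A.~Martinez, ``Achievability of the rate $\frac12\log(1+\es)$ in the discrete-time Poisson channel,'' arXiv:0809.3370, 2008.

\bibitem{ganti} A.~Ganti, A.~Lapidoth, and \.{I}.~E.~Telatar, ``Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~7, 2000.

\bibitem{moser} A.~Lapidoth and S.~M.~Moser, ``On the capacity of the discrete-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, 2009.

\bibitem{cheraghchi} M.~Cheraghchi and J.~Ribeiro, ``Improved upper bounds and structural results on the capacity of the discrete-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.

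\bibitem{scarlett} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations,'' arXiv:1303.6166, 2013.

\bibitem{kangarshahi} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A sphere-packing error exponent for mismatched decoding,'' arXiv:2111.04797, 2021.

\bibitem{somekh} A.~Somekh-Baruch, ``Upper bounds on the mismatched reliability function and capacity using a genie receiver,'' arXiv:2203.08524, 2022.

\bibitem{bondaschi} M.~Bondaschi, A.~Guill\'en i F\`abregas, and M.~Dalai, ``Mismatched decoding reliability function at zero rate,'' arXiv:2101.10238, 2021.

\bibitem{nakiboglu} B.~Nakibo\u{g}lu, ``The sphere packing bound for memoryless channels,'' arXiv:1804.06372, 2018.

\bibitem{fan} L.~Fan, J.~Zou, J.~Gao, J.~Chen, and J.~Wang, ``Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel,'' arXiv:2612.15358, 2026.

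\bibitem{nagaev} A.~V.~Nagaev, ``Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I,'' \emph{Theory Probab. Appl.}, vol.~14, no.~1, 1969.

\bibitem{haroutunian} E.~A.~Haroutunian, ``Bounds for the exponent of the probability of error for a semicontinuous memoryless channel,'' \emph{Probl. Peredachi Inf.}, vol.~4, no.~4, 1968.

\bibitem{imai} H.~Imai and S.~Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~3, 1977.

\bibitem{gallager} R.~G.~Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{shannon} C.~E.~Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, no.~3, 1959.

\end{thebibliography}

\end{document}
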